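# The Verification Horizon: Low-Distortion Watermarks on I.I.D. Text Survive Only Quadratically Many Checks

Claude

*Autonomous unpublished manuscript*

## Abstract

A watermark appeals to regulators because third parties can check it. The person editing the text can check it too. We determine the cost of this access when legitimate text is i.i.d. over a fixed finite vocabulary, the detector is stateless and possibly randomized, and the error targets are fixed. Errors and distortion are averaged over the key. The watermark spends $\gamma$ nats of KL divergence per token. The editor sees one output, makes $q$ adaptive checks, and substitutes at most a fraction $\rho$ of the tokens, where $\rho$ stays a fixed amount below one minus the largest token probability. When $\gamma$ is at most a small constant times $\rho^2$, the necessary and sufficient length is of order $(1+\rho\sqrt{q\ln(e/\rho)})/\gamma$. The lower bound uses a polynomial-time editor and covers every scheme, including cryptographic ones. For fixed $\rho$, we also find the exact distortion below which the required length grows as $\sqrt q$ and above which it stays bounded.

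## 1 Introduction

Rules on marking generated text presume that someone can test for the mark. Zhao et al. (2026) formalize the resulting demands as a triad: few false positives, survival of bounded edits, and coverage of short outputs. They prove that a watermark with per-token distortion $\gamma$ needs length $\Omega(1/(\eta\gamma))$, where $\eta$ is the KL contraction of the edit channel. A green list matches this under random resampling. They recommend watermarks for long outputs because the detector is stateless and available to third parties.

Their edit channel never consults that detector. An editor who does consult it learns something from every verdict. We ask how much of the $1/\gamma$ horizon the best possible scheme retains against this editor.

An attack on the green list would not answer the question. A designer may use hashed contexts, codes, cryptography, or noisy verdicts. A lower bound must handle an arbitrary detector while knowing only that the distortion is small.

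**Contributions.** We assume i.i.d. legitimate text with a fixed token law $Q$, stateless detectors, and fixed error targets $\alpha,\beta$.

- We prove a **lower bound for all schemes** (Theorem 1). For $\gamma\le c\rho^2$, surviving $q$ checks and $\rho L$ substitutions requires $L=\Omega\big((1+\rho\sqrt{q\ln(e/\rho)})/\gamma\big)$. We extend it to compressed logs and, for fixed $\rho$ and small $\gamma$, to finite-order Markov text with positive transitions.
- We give a **matching construction** (Theorem 2), for $\rho$ a fixed amount below $1-\max_aQ(a)$. It uses a randomized detector and one output per key. The bound is thus order-tight in $\gamma$, $\rho$ and $q$ together, including the logarithm.
- We find the **exact critical distortion** (Theorem 3). Below it, $O(L^2)$ checks defeat every scheme on long outputs. Above it, long outputs can be protected even from an editor who knows the key.

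## 2 Related Work

**Limits of robust watermarking.** Zhang et al. (2024) remove watermarks using quality and perturbation oracles, without an edit budget. Francati et al. (2025) identify the critical substitution rate $1-1/|V|$ when per-key distortion is unrestricted. The bound of Zhao et al. (2026) depends on distortion but does not grow with the number of checks.

**Attacks through the detector.** Sensitivity attacks go back to Cox and Linnartz (1997). Linnartz and van Dijk (1998) studied their information leakage for correlation detectors and proposed the randomized threshold that we use. Pang et al. (2024) and Milis et al. (2026) study detector-guided edits of particular text watermarks, and the former add noise as a defense. Hardt and Woodruff (2013) attack linear sketches adaptively, and Cohen et al. (2023) give a quadratic attack on CountSketch. The analysis of our construction follows the stability method of adaptive data analysis (Dwork et al., 2015; Bassily et al., 2016).

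**Computational concentration.** Marton's (1986) inequality shows that text of distortion $\gamma$ lies within $L\sqrt{\gamma/2}$ expected substitutions of unwatermarked text, but her coupling needs the watermarked law. The closest algorithmic result is that of Etesami et al. (2020), building on Mahloujifar and Mahmoody (2019); see also Beigi et al. (2025). It moves all but a $\delta$ fraction of a product space into a set of constant measure, using $O(\sqrt{L\ln(1/\delta)})$ changes and $\mathrm{poly}(L/\delta)$ queries. Transferring this to watermarked text requires $\delta=e^{-\Omega(\gamma L)}$, which makes the query bound exponential in $\gamma L$. We borrow their method of fixing positions while tracking a conditional expectation. Our bound is quadratic in $\gamma L$.

**Online learning.** Our editors use Cover's (1965) binary prediction strategy, online gradient descent (Zinkevich, 2003), and a drift-plus-penalty price (Neely, 2010).

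## 3 Problem Formulation

Let $Q$ be a law on a finite vocabulary $V$, with $|V|\ge2$, $\mu=\min_aQ(a)>0$ and $Q_{\max}=\max_aQ(a)$. Legitimate text has law $Q^L$. Fix $\alpha,\beta>0$ with $\alpha+\beta<1$.

A scheme consists of a random key $k$, an output law $P_k$ on $V^L$, and a detector $f_k:V^L\to[0,1]$. A *check* of a string $z$ returns 1 with probability $f_k(z)$, using fresh coins. Deterministic detectors are a special case.

**Definition 1** (Calibration). The scheme is $\alpha$-calibrated if $\mathbb E f_k(Z)\le\alpha$ for $Z\sim Q^L$ independent of $k$.

**Definition 2** (Coverage under checking). A $(\rho,q)$-editor receives $X\sim P_k$, adaptively checks at most $q$ strings, and returns $Y$ differing from $X$ in at most $\rho L$ positions. The scheme has coverage $1-\beta$ if $\mathbb E f_k(Y)\ge1-\beta$ for every such editor.

**Definition 3** (Distortion). The scheme is $\gamma$-bounded if $\mathbb E_k\mathrm{KL}(P_k\|Q^L)\le\gamma L$.

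**Definition 4** (Verification horizon). A length is *feasible* if some scheme satisfies Definitions 1–3. The horizon $L^\dagger(\gamma,\rho,q)$ is the least length from which all lengths are feasible.

Random resampling preserves $Q^L$, so Definition 1 is also calibration on resampled text. Averaging over the key weakens the requirements, so our lower bounds also apply when they are imposed key by key. Throughout,
$$\iota(\rho)=\rho\sqrt{\ln(e/\rho)},$$
which is increasing and concave on $[0,1]$.

## 4 The Impossibility Theorem

**Theorem 1** (Verification horizon). *There is $c=c(Q,\alpha,\beta)>0$ such that, for all $0<\rho\le1$, $0<\gamma\le c\rho^2$ and $q\ge0$, every feasible length satisfies*
$$L\ \ge\ c\,\frac{1+\iota(\rho)\sqrt q}{\gamma}.\tag{1}$$
*This holds even against polynomial-time editors whose only edit is to redraw a token from $Q$.*

*Proof sketch (full proof in Appendices A and B).* The editor fixes positions in random order and checks random completions of the partial text. Each check gives weak evidence about every free position. A token is redrawn when the evidence says that keeping it raises the flag probability.

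The effect of a token on this probability is then a concave function of its evidence. The linear part averages to zero under $Q$, so the watermark must spend divergence to benefit from it. The curvature works for the editor. Bessel's inequality bounds the total estimation error independently of $L$. ∎

Theorem 1 also applies to a provider-side log that keeps only hashes or finite-precision embeddings.

**Corollary 1** (Compressed logs). *Suppose $N$ outputs are $\gamma$-bounded and independent given the key, and the detector also reads an $NB$-bit digest of them. If calibration holds, and coverage holds for a uniformly chosen output, then*
$$\gamma L+B\ln2\ \ge\ c\min\{\rho^2L,\ 1+\iota(\rho)\sqrt q\}.$$

**Corollary 2** (Markov text). *Replace $Q^L$ by a fixed finite-order Markov chain with positive transition probabilities and a fixed initial context. For each $\rho>0$ there is $c>0$, depending on the chain and on $\rho,\alpha,\beta$, such that for $\gamma\le c$ every feasible length is at least $c(1+\sqrt q)/\gamma$.*

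Both are proved in Appendix C.

## 5 Matching Bound and Critical Distortion

**A matching construction.** The key is a reference text, which the generator occasionally copies. The detector counts agreements with it and applies a gradual, randomized threshold.

**Theorem 2** (Achievability). *Fix $\bar\rho<1-Q_{\max}$. There is $C=C(Q,\alpha,\beta,\bar\rho)$ such that, for all $0<\rho\le\bar\rho$, $0<\gamma\le1$ and $q\ge0$, every length*
$$L\ \ge\ C\,\frac{1+\iota(\rho)\sqrt q}{\gamma}$$
*is feasible. The distortion bound holds for every key. The key-averaged false-positive bound holds for every fixed third-party text.*

The proof is in Appendix D. Wherever both theorems apply, $L^\dagger=\Theta((1+\iota(\rho)\sqrt q)/\gamma)$.

**The exact threshold.** Let $\Psi$ be the largest convex function on $[0,1-\mu]$ such that
$$\Psi(\mathrm{TV}(P,Q))\le\mathrm{KL}(P\|Q)\quad\text{for all laws }P\text{ on }V.$$
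Then $\Psi(0)=0$, and Pinsker's inequality gives $\Psi(\rho)\ge2\rho^2$. Hence $\Psi$ is increasing, and it is continuous in the interior.

**Theorem 3** (Critical distortion). *Fix $0<\rho<1-\mu$ and $\gamma>0$, and put*
$$\gamma_c=(1-\alpha-\beta)\,\Psi(\rho).$$

*(a) If $\gamma<\gamma_c$, there are $C$ and $L_0$ such that no $L\ge L_0$ is feasible when $q\ge CL^2$, even against polynomial-time editors.*

*(b) If $\gamma>\gamma_c$, there is $L_0$ such that every $L\ge L_0$ is feasible for every $q$.*

*The constants depend on $Q,\alpha,\beta,\rho,\gamma$.*

The proof is in Appendix E. For $\rho<1-Q_{\max}$, part (a) and Theorem 2 give $L^\dagger=\Theta(\sqrt q)$ as $q\to\infty$ at every fixed $\gamma<\gamma_c$.

**Remark 1** (A worked example). Take the operating point $\alpha=0.01$, $\beta=0.05$, $\gamma=0.02$ of Zhao et al. Then $\gamma_c\ge1.88\rho^2>\gamma$ at $\rho=0.104$. On sufficiently long i.i.d. text, no scheme meets these targets against an editor who has unrestricted checks and may change 10.4% of the tokens.

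## 6 Discussion

**Checks act as contraction.** In the range of Theorems 1 and 2, the horizon keeps the form $1/(\eta\gamma)$, with $\eta$ replaced by $1/(1+\iota(\rho)\sqrt q)$. Once the second term dominates, the number of checks a length can withstand is of order $(\gamma L/\iota(\rho))^2$. A policy of watermarking long outputs at low distortion therefore needs a limit on checks as well as a minimum length.

**Cryptography does not move the threshold.** For fair bits, $\Psi(\rho)=\mathrm{KL}(\mathrm{Bern}(\frac12+\rho)\|\mathrm{Bern}(\frac12))$. As $\alpha,\beta\to0$, the critical edit fraction is thus the green-list bias $\delta^*(\gamma)$ of Zhao et al. A green list withstands any smaller fraction even when its key is public. Theorem 3 shows that no scheme does better against efficient editors with unrestricted checks.

## 7 Conclusion

For low-distortion watermarks on i.i.d. text, access to a stateless detector multiplies the provenance horizon by order $1+\rho\sqrt{q\ln(e/\rho)}$. For fixed $\rho<1-Q_{\max}$, the growth in $q$ stops exactly at the distortion $(1-\alpha-\beta)\Psi(\rho)$.

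## Limitations

The matching bounds assume i.i.d. text and substitutions, and Corollary 2 is only a lower bound. Constants depend on the smallest token probability and are not practical estimates. Theorem 2 uses fresh detector coins and does not address key reuse. Detectors that remember earlier checks are outside the model. Schemes that are distortion-free only after averaging over the key can have large $\gamma$. We do not settle the case $\gamma=\gamma_c$.

## A The Sweep Algorithm

Both editors fix the tokens of $Y$ in a uniformly random order, revealed one position at a time. The current *value* $v$ is the mean of $f_k$ when the free positions are filled independently from $Q$. Initially $\mathbb Ev\le\alpha$. Positions still free at the end are filled from $Q$, so $\mathbb Ef_k(Y)$ equals the expected final value.

A *probe* checks such a random completion $Z$ and receives $A\in\{0,1\}$. For each free position $i$, set
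$$\hat g_i(a)=A\Big(\frac{\mathbf 1[Z_i=a]}{Q(a)}-1\Big).$$
This vector has $Q$-mean zero and entries in $[-1,1/\mu-1]$. Its conditional expectation $g_i(a)$ is the change in $v$ caused by fixing $Y_i=a$.

A *sweep* fixes the next $\ell$ positions and makes $M$ probes. Its rule gives each free position laws $p_i^1,\dots,p_i^M$ on $V$. The law $p_i^j$ may depend on $X_i$, on $\hat g_i^1,\dots,\hat g_i^{j-1}$, on private coins of position $i$, and on the history before the sweep.

To interleave steps and probes, let $\omega_{tj}$ be the length of $(\frac{t-1}\ell,\frac t\ell]\cap(\frac{j-1}M,\frac jM]$. Draw indices independently, with
$$\Pr[t(j)=t]=M\omega_{tj},\qquad\Pr[j(t)=j]=\ell\omega_{tj}.$$
At step $t$, first make the probes $j$ with $t(j)=t$. Then reveal the next position $i$ and fix $Y_i\sim p_i^{j(t)}$. Both index sequences are nondecreasing, and all probes needed at step $t$ have been made by then.

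Let $v^{(J)}$ be the value after the steps with $j(t)\le J$, and let $e$ count the edits in the sweep.

**Lemma 1.** *Let $B'$ be the $\ell'$ positions that follow the sweep in the random order. Conditionally on $k$, $X$ and the earlier history, for $0\le J\le M$,*
$$\mathbb E[v^{(J)}-v^{(0)}]=\frac{\ell}{\ell'M}\,\mathbb E\sum_{i\in B'}\sum_{j\le J}\langle p_i^j,\hat g_i^j\rangle,\qquad
\mathbb Ee=\frac{\ell}{\ell'M}\,\mathbb E\sum_{i\in B'}\sum_{j\le M}\big(1-p_i^j(X_i)\big).$$

*Proof.* Fix $t,j$ with $\omega_{tj}>0$, and let $g_i^t$ be the effect vector just before step $t$. Earlier steps use only probes before $j$. Hence the array $(p_i^j,g_i^t)_{i\text{ free}}$ is independent of $j(t)$, $t(j)$ and the fresh randomness of probe $j$. Given this array, the free positions are still in uniform order. So the next position and a random member of $B'$ are each uniform among them.

Let $m_{tj}$ be the expected average of $\langle p_i^j,g_i^t\rangle$ over free $i$. The change of value at step $t$, times $\mathbf 1[j(t)=j]$, has mean $\ell\omega_{tj}m_{tj}$. The average of $\langle p_i^j,\hat g_i^j\rangle$ over $B'$, times $\mathbf 1[t(j)=t]$, has mean $M\omega_{tj}m_{tj}$. Summing over $t$ and $j\le J$ proves the first identity. The same argument with $1-p_i^j(X_i)$ proves the second. ∎

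## B Full Proof of Theorem 1

We first bound the edits in expectation.

**Proposition 1.** *There is an absolute $\nu_0>0$ with the following property. Let $D=\gamma L$ and $s\ge\max(1,32D/\mu^4)$. Let $\nu=2^{-R}\le\nu_0$, with $R$ an integer and $\nu L\ge2$. An editor making at most $4s^2/(\nu^2\ln(1/\nu))$ checks achieves, against every $\alpha$-calibrated, $\gamma$-bounded scheme,*
$$\mathbb Ef_k(Y)\le\alpha+\frac{32D/\mu^4+1}{s},\qquad\mathbb E[\text{edits}]\le31\nu L+\frac{177s}\nu.$$

**Step 1: binomial estimates.** For small $\theta>0$, put $M=\lceil s^2/(\theta^2\ln(1/\theta))\rceil$. Let $h$ be the least integer with $\Pr[\mathrm{Bin}(M-1,\frac12)\ge h]\le\theta$. For $|b|\le\frac14$, let $N_b\sim\mathrm{Bin}(M,\frac12+b)$ and define
$$w(b)=\Pr[\mathrm{Bin}(M-1,\tfrac12+b)\ge h],\qquad F(b)=\int_0^b(1-w),\qquad\Lambda(b)=\int_0^b(w-w(0)).$$
Then $\Lambda\ge0$, and
$$F(b)=(1-w(0))b-\Lambda(b),\qquad MF(b)=\mathbb E\min(N_b,h)-\mathbb E\min(N_0,h).\tag{2}$$

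**Lemma 2.** *Put $z(b)=\min(1,\sqrt{s\Lambda(b)})$. For $\theta$ below an absolute constant,*
$$sF(b)\le3z(b),\qquad\Pr[N_b\ge h]\le6\theta+36z(b)^2/\theta.$$

*Proof.* We use the de Moivre–Laplace estimates (Feller, 1968, Chapter VII). If $x=(2h-n)/\sqrt n\to\infty$ and $x=o(n^{1/6})$, then $\mathrm{Bin}(n,\frac12)$ has mass $\sim2\varphi(x)/\sqrt n$ at $h$ and upper tail $\sim\varphi(x)/x$. Here $\varphi$ is the standard normal density.

Since $M\ge1/\theta$, these estimates apply as $\theta\to0$, uniformly in $s\ge1$, with $x\sim\sqrt{2\ln(1/\theta)}$. They give $w(0)\sim\theta$ and
$$w'(0)=(M-1)\Pr[\mathrm{Bin}(M-2,\tfrac12)=h-1]\sim\sqrt8\,s.$$
We may therefore assume $\theta/2\le w(0)\le\theta\le\frac12$, $s\le w'(0)\le3s$ and $h\le2M/3$.

The function $w'$ is a shifted log-concave beta density, so $w$ and $1-w$ are log-concave. For $b\ge0$ it follows that
$$1-w(b)\le(1-w(0))e^{-sb},\qquad w'(b)\le(6s/\theta)\,w(b).$$

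Put $y=\min(1,sb)$. The first inequality gives $sF(b)\le y$. It also gives $w(u)-w(0)\ge su/4$ for $0\le u\le y/s$, and hence $s\Lambda(b)\ge y^2/8$. So $sF(b)\le3z(b)$.

The second inequality gives $w'\le(12s/\theta)(w-w(0))$ wherever $w\ge2w(0)$. Integrating, and using $w\le1$, yields $w(b)\le2\theta+12z(b)^2/\theta$. For $b<0$, both bounds hold because $F(b)\le0$ and $w(b)\le\theta$.

Finally, given $N_b\ge h$, the first $M-1$ bits sum to at least $h$ with probability at least $1-h/M\ge\frac13$. Thus $\Pr[N_b\ge h]\le3w(b)$. ∎

**Lemma 3.** *Let $N$ be a sum of $M\ge2$ independent bits with means $\frac12+b_j$, where $|b_j|\le\frac14$. Let $\bar b$ be the average of the $b_j$. For $\psi(n)=\min(n,h)$ or $\psi(n)=\mathbf 1[n\ge h]$,*
$$|\mathbb E\psi(N)-\mathbb E\psi(N_{\bar b})|\le M^{-1/2}\sum_jb_j^2.$$

*Proof.* The function $\Phi(b_1,\dots,b_M)=\mathbb E\psi(N)$ is symmetric and multilinear. Therefore $\partial_j\Phi-\partial_{j'}\Phi=(b_{j'}-b_j)\partial_j\partial_{j'}\Phi$. The mixed derivative is bounded in absolute value by the largest atom of the sum of the other $M-2$ bits.

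Each bit can be generated by using a fair coin with probability $\frac12$. A sum of $n$ fair coins has atoms at most $(n+1)^{-1/2}$. Jensen's inequality then bounds the largest atom by
$$\big(\mathbb E[1/(1+\mathrm{Bin}(M-2,\tfrac12))]\big)^{1/2}\le\sqrt{2/(M-1)}\le2/\sqrt M.$$

Put $d_j=b_j-\bar b$. Along the path $(\bar b+\lambda d_j)_j$,
$$\Big|\frac{d\Phi}{d\lambda}\Big|=\Big|\frac1{2M}\sum_{j,j'}(d_j-d_{j'})(\partial_j\Phi-\partial_{j'}\Phi)\Big|\le\frac{2\lambda}{\sqrt M}\sum_jd_j^2.$$
Integrate over $[0,1]$ and use $\sum d_j^2\le\sum b_j^2$. ∎

**Step 2: the editor.** Pad $X$ with independent $Q$-tokens, ignored by the detector, to a length $n<2L$ that is a power of two. The divergence is unchanged. Let $B_r$, for $r\le R+1$, be consecutive blocks of the random order, of sizes $\ell_r=n2^{-r}$. Sweep $r\le R$ fixes $B_r$ using the parameters of Step 1 with $\theta=\theta_r=\nu2^{r/2}\le\sqrt\nu$. Since $\ln(1/\theta_r)\ge\frac12\ln(1/\nu)$, the total number of probes is
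$$\sum_rM_r\le\frac{4s^2}{\nu^2\ln(1/\nu)}.$$

Consider one sweep, and write $B'=B_{r+1}$. After probe $j$, each free position draws a bit $\sigma_i^j$ with mean $\frac12+\frac\mu4\hat g_i^j(X_i)$. The rule $p_i^j$ keeps $X_i$ with probability
$$\kappa_i^j=\Pr\Big[\sum_{j'<j}\sigma_i^{j'}+\mathrm{Bin}(M-j,\tfrac12)<h\ \Big|\ \sigma\Big]$$
and otherwise redraws from $Q$. Thus $\langle p_i^j,\hat g_i^j\rangle=\kappa_i^j\hat g_i^j(X_i)$.

Let $N_i^J=\sum_{j\le J}\sigma_i^j+\mathrm{Bin}(M-J,\frac12)$, with an independent binomial term. Averaged over the binomial terms, $\min(N_i^j,h)-\min(N_i^{j-1},h)$ equals $\kappa_i^j(\sigma_i^j-\frac12)$. The first identity of Lemma 1 therefore telescopes:
$$\mathbb E[v^{(J)}-v^{(0)}]=\frac8{\mu M}\,\mathbb E\sum_{i\in B'}\big(\min(N_i^J,h)-\min(N_i^0,h)\big).\tag{3}$$

**Step 3: conditioning.** Let $U\supseteq B'$ be the positions still free after the sweep. Let $\mathcal F$ contain the key, the order, the timing indices and the answers so far. Let it also contain all input tokens, probe entries, coins and outputs at positions outside $U$.

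The tokens $X_U$ have affected none of the probes. The entries $Z_U^j$ of probe $j$ have affected $\mathcal F$ only through its answer $A_j$. Factoring the joint law shows that, given $\mathcal F$:

- $X_U$ has law $P_k(\cdot\mid X_{U^c})$.
- The rows $Z_U^j$ are independent of one another and of $X_U$.
- If $A_j=1$, row $j$ has density $\tilde f/\bar f$ with respect to $Q^U$, where $\tilde f(\cdot)=f_k(Z^j_{U^c},\cdot)$ and $\bar f=\mathbb E_{Q^U}\tilde f$.

Define $b_{ij}(a)=\frac\mu4\mathbb E[\hat g_i^j(a)\mid\mathcal F]$. It has $Q$-mean zero and entries in $[-\frac14,\frac14]$. It vanishes if $A_j=0$, and otherwise
$$b_{ij}(a)=\frac\mu4\cdot\frac{\mathbb E_{Q^U}[\tilde f\mid Z_i=a]-\bar f}{\bar f}.$$
The numerators, for different $i$, are mutually orthogonal projections of $\tilde f$. Their squared $L^2(Q)$ norms sum to at most $\mathrm{Var}\,\tilde f\le\bar f$. Given the key, the order and $Z^j_{U^c}$, the answer is 1 with probability $\bar f$. Since $Q(a)\ge\mu$, we obtain
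$$\mathbb E\sum_{i\in B'}\max_ab_{ij}(a)^2\le\mu/16.\tag{4}$$

Given $\mathcal F$ and $X$, the bits $\sigma_i^j$ are independent over $j$, with means $\frac12+b_{ij}(X_i)$. Put $\bar b_i^J=\frac1M\sum_{j\le J}b_{ij}$. Applying Lemma 3, (2) and (4) to (3) gives
$$\mathbb E[v^{(J)}-v^{(0)}]\le\frac8\mu\,\mathbb E\sum_{i\in B'}F\big(\bar b_i^J(X_i)\big)+\frac1{\sqrt M}.\tag{5}$$

**Step 4: charging the distortion budget.** Let $P_i$ be the law of $X_i$ given $\mathcal F$, and put $z_{iJ}=\max_az(\bar b_i^J(a))$. The vector $\bar b_i^J$ has $Q$-mean zero. So (2) and Lemma 2 give
$$s\,\mathbb E_{a\sim Q}F(\bar b_i^J(a))\le-\mu z_{iJ}^2,\qquad s\max_aF(\bar b_i^J(a))\le3z_{iJ}.$$
With $\tau=\min(1,\mathrm{TV}(P_i,Q)/\mu)$, we have $P_i\ge(1-\tau)Q$ pointwise. Hence
$$s\,\mathbb E_{a\sim P_i}F(\bar b_i^J(a))\le-\mu z_{iJ}^2+4\tau z_{iJ}\le-\frac\mu2z_{iJ}^2+\frac{8\tau^2}\mu\le-\frac\mu2z_{iJ}^2+\frac4{\mu^3}\mathrm{KL}(P_i\|Q),$$
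where the last step is Pinsker's inequality.

Put $D_r=\mathbb E\sum_{i\in B'}\mathrm{KL}(P_i\|Q)$. Divergence from a product law is superadditive, so $D_r$ is at most the conditional divergence of block $B_{r+1}$ given the earlier blocks. The chain rule gives $\sum_rD_r\le D$. Now (5) becomes
$$\mathbb E[v^{(J)}-v^{(0)}]+\frac4s\,\mathbb E\sum_{i\in B'}z_{iJ}^2\le\frac{32D_r}{\mu^4s}+\frac1{\sqrt M}.\tag{6}$$
For small $\nu_0$ we have $\sum_rM_r^{-1/2}\le4\sqrt{\nu\ln(1/\nu)}/s\le1/s$. Summing (6) over sweeps, with $J=M$, proves the first bound of Proposition 1.

**Step 5: counting edits.** Values lie in $[0,1]$, and the right side of (6) is at most 2. Hence $\mathbb E\sum_{i\in B'}z_{iJ}^2\le s$ for every $J$. Also,
$$1-p_i^j(X_i)\le1-\kappa_i^j\le\Pr[N_i^{j-1}\ge h\mid\sigma].$$
By Lemmas 1–3 and (4), the expected number of edits in sweep $r$ is at most
$$6\theta_r\ell_r+\frac{72s}{\theta_r}+\frac{\sqrt{M_r}}8\ \le\ 6\theta_r\ell_r+\frac{73s}{\theta_r}.$$
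Sum over $r$, using $\sum_{r\ge1}2^{-r/2}<2.415$, and add the $\nu n$ positions redrawn at the end. The total is at most $31\nu L+177s/\nu$. This proves Proposition 1.

**Step 6: the hard budget.** Suppose $L$ is feasible, and put $\varepsilon=(1-\alpha-\beta)/4$. Pinsker's inequality, applied to the editor that changes nothing, gives $\gamma L\ge32\varepsilon^2$. Therefore $s=(32D/\mu^4+1)/\varepsilon$ is at most $C_1\gamma L$, with $C_1=C_1(Q,\alpha,\beta)$.

Let $\nu$ be the largest power of two not exceeding $\rho\min(\nu_0,\varepsilon/31)$. If $\gamma\le c\rho^2$ with $c$ small enough, then $177s/\nu\le\varepsilon\rho L$. This also implies $\nu L\ge2$.

Run the editor, but return $X$ if it exceeds $\rho L$ edits. By Markov's inequality this happens with probability at most $2\varepsilon$. The flag probability is then at most $\alpha+3\varepsilon<1-\beta$. Feasibility forces
$$q<\frac{4s^2}{\nu^2\ln(1/\nu)}=O\Big(\frac{(\gamma L)^2}{\iota(\rho)^2}\Big).$$
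Together with $\gamma L\ge32\varepsilon^2$, this is (1). The running time is polynomial in $L$ and the number of probes. ∎

## C Proofs of the Corollaries

**Corollary 1.** Let $G$ be the digest and $J$ the index of the chosen output. Treat $(k,G,J)$ as the key. The expected divergence increases by
$$\frac1N\sum_jI(X^{(j)};G\mid k)\le\frac1NI(X^{(1)},\dots,X^{(N)};G\mid k)\le B\ln2,$$
where the first inequality uses conditional independence. Put $\gamma'=\gamma+B\ln2/L$. Either $\gamma'>c\rho^2$, or Theorem 1 applies with $\gamma'$. ∎

**Corollary 2.** Let the chain have order $m$. Generate it by inverse-transform sampling, cutting $[0,1]$ at all the finitely many transition breakpoints. The cells used are i.i.d. seeds from a finite alphabet. The leftmost cell produces the same token in every context, so $m$ consecutive copies of it reset the chain.

Given $X$, the editor samples seeds from their conditional law under the unwatermarked chain. This preserves the divergence. It applies Proposition 1 to the seeds, converting each probe and the final result to text.

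Fix a window length $N$. Token $t$ can change only if one of the last $N$ seeds up to $t$ was edited, or if $t>N$ and those original seeds contain no reset. The number of positions of the second kind has null mean at most $\varepsilon_NL$, where $\varepsilon_N\to0$. It changes by at most $N$ when one seed changes. Marton's inequality (Section 2) therefore bounds its watermarked mean by $\varepsilon_NL+NL\sqrt{\gamma/2}$. The expected number of token edits is at most
$$N(31\nu L+177s/\nu)+\varepsilon_NL+NL\sqrt{\gamma/2}.$$
Take $\varepsilon$ and $s$ as in Step 6. Choose $N$ large, then $\nu$ small, then $c$ small, so that this is at most $2\varepsilon\rho L$ and $\nu L\ge2$. Step 6 then gives $1+q=O((\gamma L)^2)$. ∎

## D Proof of Theorem 2

**Step 1: the scheme.** Put
$$\delta=\tfrac12\sqrt{\mu\gamma},\qquad\Delta=\delta(1-\bar\rho-Q_{\max})L,\qquad\zeta=\tfrac12\min(\alpha,\beta)<\tfrac14.$$
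Draw $k\sim Q^L$. Independently at each position, output $k_i$ with probability $\delta$ and a fresh $Q$-token otherwise. Since KL is at most $\chi^2$, each token has divergence at most $\delta^2/\mu\le\gamma$.

Let $S(z)=\sum_i(\mathbf 1[z_i=k_i]-Q(z_i))$. Set $f_k(z)=\zeta$ when $S(z)\le\Delta/4$ and $f_k(z)=1-\zeta$ when $S(z)\ge\Delta/2$, interpolating linearly between. For fixed $z$, Chebyshev's inequality gives
$$\mathbb Ef_k(z)\le\zeta+4L/\Delta^2.\tag{7}$$

**Step 2: decomposing the score.** Condition on $X$ and the editor's coins. The $k_i$ are independent, with laws
$$\pi_i(a)=(1-\delta)Q(a)+\delta\mathbf 1[a=X_i]\ge\mu/2.$$
Put $\xi_i(a)=\mathbf 1[k_i=a]-\pi_i(a)$, $T_i=\xi_i(Y_i)-\xi_i(X_i)$ and $T=\sum_iT_i$. Then
$$S(Y)=\delta\sum_i\big(\mathbf 1[Y_i=X_i]-Q(Y_i)\big)+\sum_i\xi_i(X_i)+T.$$
The first term is at least $\Delta$. The second is centered, with variance at most $L/4$. Hence
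$$1-\mathbb Ef_k(Y)\le\zeta+4L/\Delta^2+\Pr[|T|\ge\Delta/4].\tag{8}$$

**Step 3: stability.** For the analysis, append to the $q$ answers a random sign $\chi$ whose conditional mean is $2T/\Delta$ clipped to $[-\frac12,\frac12]$. Then
$$\mathbb E[\chi T]\ge\frac\Delta8\Pr[|T|\ge\Delta/4].\tag{9}$$

Fix $i$ and the other key entries. Let $\mathbb P_a$ be the law of the extended transcript when $k_i=a$. Every conditional answer probability lies in $[\zeta,1-\zeta]$ and varies by at most $4/\Delta$ with $a$. So the increments of $\ln(d\mathbb P_a/d\mathbb P_b)$ are bounded by $4/(\zeta\Delta)$, and their conditional means under $\mathbb P_a$ are at most the square of that bound.

Put $\sigma=4\sqrt{q+1}/(\zeta\Delta)$. By Hoeffding's lemma, the log-likelihood ratio is at most $\sigma^2$ plus a centered $\sigma$-subgaussian variable. On an event $E$ with $\mathbb P_a(E)=p>0$, its conditional mean is thus at most $\sigma^2+\sigma\sqrt{2\ln(1/p)}$. Jensen's inequality gives
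$$\mathbb P_a(E)-\mathbb P_b(E)\le p\min\big(1,\ \sigma^2+\sigma\sqrt{2\ln(1/p)}\big)\le2\sigma\,\iota(p).\tag{10}$$

**Step 4: using the edit budget.** The variable $\chi T_i$ is a function of $k_i$ and the transcript. It is bounded by 2 in absolute value and vanishes outside $E_i=\{Y_i\ne X_i\}$. It would have mean zero if $k_i$ were redrawn independently of the transcript. Therefore
$$\mathbb E[\chi T_i\mid k_{-i}]\le2\max_{a,b}\sum_{\omega\in E_i}|\mathbb P_a(\omega)-\mathbb P_b(\omega)|\le8\sigma\,\iota\big(\max_a\mathbb P_a(E_i)\big)\le\frac{16\sigma}\mu\,\iota\big(\Pr[E_i\mid k_{-i}]\big).$$
The second inequality applies (10) to the two parts of $E_i$ on which $\mathbb P_a-\mathbb P_b$ has constant sign. The third uses $\pi_i\ge\mu/2$ and concavity of $\iota$.

Since $\sum_i\Pr[E_i]\le\rho L$, concavity gives $\mathbb E[\chi T]\le16\sigma L\iota(\rho)/\mu$. By (9),
$$\Pr[|T|\ge\Delta/4]\le\frac{512\,\iota(\rho)\sqrt{q+1}\,L}{\zeta\mu\Delta^2}.$$
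Finally, $L/\Delta^2=O(1/(\gamma L))$. For large $C$, the right sides of (7) and (8) are at most $2\zeta=\min(\alpha,\beta)$. ∎

## E Proof of Theorem 3

For part (a), we use a second editor. It keeps its edit count close to a credit that, under $Q^L$, is exponentially unlikely to be large.

**Step 1: a sweep with priced edits.** Fix $0<\varepsilon<\rho/2$ and put
$$R=\lceil20/\varepsilon^3\rceil,\qquad\ell=\lfloor L/R\rfloor,\qquad M=\lceil8L^2/(\mu^3\varepsilon^2)\rceil.$$
Assume $L\ge R^2$. Let $B_1,\dots,B_R$ be consecutive blocks of size $\ell$ in the random order. Sweep the first $R-1$ blocks, with $M$ probes each. This uses $O(L^2/(\mu^3\varepsilon^5))$ checks.

Before sweep $r$, choose a price $\lambda_r\in[0,2/\varepsilon]$ as in Step 2, and put $c_r=\lambda_r/L\le1$. Each free position runs online gradient descent on the simplex, with losses $\hat g_i^j(a)+c_r\mathbf 1[a\ne X_i]$. On a convex set of diameter $d$, with loss vectors of norm at most $K$, this algorithm has average regret at most $dK/\sqrt M$ (Zinkevich, 2003, with a fixed step size). Here $d=\sqrt2$ and $K=\mu^{-3/2}$, so the average regret is at most $\varepsilon/(2L)$.

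For a position still free after the sweep, put $G_i=\frac1M\sum_j\hat g_i^j$ and
$$\chi_i(a)=\min\{1,(G_i(a)-\min G_i)/c_r\},\qquad\phi_i^r=\chi_i-\mathbb E_Q\chi_i,$$
with $\chi_i=0$ if $c_r=0$. Since $\min G_i+c_r\chi_i\le G_i$ and $\mathbb E_QG_i=0$, the best fixed token has average loss
$$\min_a\{G_i(a)+c_r\mathbf 1[a\ne X_i]\}=\min G_i+c_r\chi_i(X_i)\le c_r\phi_i^r(X_i).$$
Define credits $W_1=0$ and $W_{r+1}=\sum_{i\in B_{r+1}}\phi_i^r(X_i)$. Let $e_r$ count the edits in sweep $r$, and let $v_r$ be the value after it. Lemma 1 gives
$$\mathbb E[v_r-v_{r-1}+\lambda_re_r/L]\le\mathbb E[\lambda_rW_{r+1}/L]+\frac\varepsilon{2R}.\tag{11}$$

**Step 2: setting the price.** Put
$$u_r=\frac1L\sum_{t\le r}(e_t-W_t),\qquad\Phi(u)=\frac2{\varepsilon^2}\int_0^{\max(u,0)}\min(y,\varepsilon)\,dy,\qquad\lambda_r=\Phi'(u_{r-1}).$$
The price is known before sweep $r$. We have $|u_r-u_{r-1}|\le2/R$ and $|W_r|\le L/R$, and $\Phi'$ is $(2/\varepsilon^2)$-Lipschitz.

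Sum (11) over $r\le R-1$, and make three adjustments:

- Dropping the term with $W_R$ costs at most $2/(\varepsilon R)$.
- Replacing every other $\lambda_rW_{r+1}$ by $\lambda_{r+1}W_{r+1}$ costs at most $4/(\varepsilon^2R)$ in total.
- Replacing $\sum_r\lambda_r(u_r-u_{r-1})$ by $\Phi(u_{R-1})$ costs at most $4/(\varepsilon^2R)$, by Taylor's formula.

These costs sum to at most $\varepsilon/2$. As $\Phi\ge0$ is nondecreasing and $\Phi(\varepsilon)=1$,
$$\mathbb Ef_k(Y)+\Pr[u_{R-1}>\varepsilon]\le\alpha+\varepsilon.\tag{12}$$
Put $W=\sum_{r<R}W_r$. At most $\ell+R\le\varepsilon L$ positions are left unswept. So when $u_{R-1}\le\varepsilon$, the total number of edits is at most $W+2\varepsilon L$.

**Step 3: bounding the credit.** Let $E=\{W>(\rho-2\varepsilon)L\}$. Fix the key, the order, and all coins of the editor and the detector. Then $E$ is a set of inputs. For $i\in B_{r+1}$, the function $\phi_i^r$ depends only on the input tokens in $B_1,\dots,B_r$. It has $Q$-mean zero and oscillation at most 1.

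We now use Marton's argument. If $E$ is nonempty, let $P'=Q^L(\cdot\mid E)$. Expose its tokens in the fixed order, and let $\tau$ be the average expected TV distance of their conditional laws from $Q$. Then $L\tau\ge\mathbb E_{P'}W\ge(\rho-2\varepsilon)L$. The chain rule and Jensen's inequality give
$$\ln\frac1{Q^L(E)}=\mathrm{KL}(P'\|Q^L)\ge L\Psi(\tau)\ge L\Psi(\rho-2\varepsilon).$$

The joint law of the key, the coins and the watermarked input has divergence at most $\gamma L$ from the law with an independent $Q^L$ input. Data processing applied to $E$ yields
$$\Pr[E]\cdot L\Psi(\rho-2\varepsilon)\le\gamma L+\ln2.$$
Return $X$ whenever the edit budget is exceeded. By (12), the flag probability is at most
$$\alpha+\varepsilon+\frac{\gamma+(\ln2)/L}{\Psi(\rho-2\varepsilon)}.$$
If $\gamma<\gamma_c$, this is below $1-\beta$ for small $\varepsilon$ and large $L$. This proves (a).

**Step 4: part (b).** Choose $0<\alpha'<\alpha$ and $p>0$ with $1-\beta<\alpha'+p\le1$ and $p\Psi(\rho)<\gamma$. The function $\Psi$ is the lower convex envelope of the points $(\mathrm{TV}(P,Q),\mathrm{KL}(P\|Q))$, and it is continuous at $\rho$. So there is a finitely supported random token law $P$ with
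$$\mathbb E\,\mathrm{TV}(P,Q)=\rho'>\rho,\qquad p\,\mathbb E\,\mathrm{KL}(P\|Q)\le\gamma.$$

With probability $p$, the key selects the following green-list scheme, in the style of Kirchenbauer et al. (2023). It assigns each position an independent copy $P_i$ of $P$, with green set $A_i=\{a:P_i(a)>Q(a)\}$. The generator draws $X_i\sim P_i$. The detector flags $z$ when
$$\sum_i\big(\mathbf 1[z_i\in A_i]-Q(A_i)\big)\ge(\rho'-\rho)L/2.$$
This score has mean $0$ on legitimate text and $\rho'L$ on outputs. Any permitted editing changes it by at most $\rho L$. By Hoeffding's inequality both errors tend to zero, even if the editor knows the key.

For the remaining keys the generator uses $Q^L$. The detector flags everything on a set of keys of probability $\alpha'$, and nothing on the rest. The combined scheme is $\gamma$-bounded. Its false-positive rate tends to $\alpha'<\alpha$, and its coverage tends to $\alpha'+p>1-\beta$, uniformly in $q$. ∎
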